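\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short NP-hardness proof for minimizing the total completion time on a single machine with unit resource requirements and two supplies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a single machine on which every job consumes one unit of a non-renewable resource when it starts. The resource arrives in two supplies, and the sum of the completion times is to be minimized. Gy\"orgyi and Kis proved that this problem is NP-hard under a high-multiplicity encoding of the jobs. Their reduction uses exponentially many jobs and a case analysis of optimal schedules. We give a short reduction from PARTITION that turns $n$ items into $2n+1$ jobs. The analysis adds up elementary lower bounds on the completion times and reads off a partition from the case of equality. Since the jobs can be listed one by one, the proof also shows that the problem is NP-hard under the ordinary binary encoding.
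\end{abstract}

\section{Introduction}\label{sec:intro}

The total completion time of jobs on a single machine is minimized by sorting the jobs by length. This rule may fail if the jobs have to wait for a raw material that is delivered over time. In this paper we deal with one of the most restricted problems of this kind: all jobs need the same amount of material, and the initial stock is replenished only once.

Formally, each job $j$ has a positive integer processing time $p_j$ and a resource requirement $a_j$. There are $q$ supplies, which bring positive quantities $\tilde b_1,\ldots,\tilde b_q$ at times $0=u_1<\cdots<u_q$. A \emph{schedule} processes each job $j$ without interruption from a time $S_j\ge 0$ to $C_j=S_j+p_j$, one job at a time. It is \emph{feasible} if
\[
\sum_{j:\,S_j\le t}a_j\;\le\sum_{\ell:\,u_\ell\le t}\tilde b_\ell
\qquad\text{for all } t\ge 0.
\]
The \emph{value} of a schedule is $\sum_j C_j$, and we seek a feasible schedule of minimum value.

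The first of the main results of \citet[Theorem~1]{GK20} is that this problem is NP-hard for $a_j=1$ and $q=2$, provided that groups of identical jobs are encoded compactly. Our purpose is to give a simpler proof of that theorem, which also makes the proviso unnecessary. We do not revisit the approximation results of that paper.

\subsection{Terminology}

In the three-field notation of \citet{Graham79}, the problem is written as $1|nr=1,a_j=1,q=2|\sum C_j$, where $nr$ counts the non-renewable resources. Numbers are always written in binary. The \emph{ordinary encoding} lists every job separately. The \emph{high-multiplicity encoding}, marked by $hme$, lists classes of identical jobs and the size of each class. The number of classes is part of the input. An ordinary input is thus a high-multiplicity input whose classes all have size one.

\subsection{Main results}

\begin{theorem}\label{thm:main}
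The problem $1|nr=1,a_j=1,q=2|\sum C_j$ is NP-hard under the ordinary encoding. In particular, $1|nr=1,a_j=1,q=2,hme|\sum C_j$ is NP-hard.
\end{theorem}

The second statement is the theorem of Gy\"orgyi and Kis. The only outside fact used in our proof is the NP-hardness of PARTITION. Splitting the second supply gives the following.

\begin{corollary}\label{cor:q}
For every fixed $q\ge 2$, the problem $1|nr=1,a_j=1|\sum C_j$ with exactly $q$ supplies is NP-hard under the ordinary encoding.
\end{corollary}

Table~\ref{tab:results} compares these statements with earlier ones.

\begin{table}[ht]
\caption{Hardness results for $1|nr=1|\sum C_j$.}\label{tab:results}
\begin{center}
\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Supplies} & \textbf{Variant} & \textbf{Result} & \textbf{Source}\\
\hline\hline
$2$ & arbitrary $a_j$ & NP-hard & \citet{Kis15}\\
arbitrary & $a_j=1$ & strongly NP-hard & \citet{BKO24}\\
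$2$ & $a_j=1$, $hme$ & NP-hard & \citet{GK20}\\
\hline
$2$ & $a_j=1$ & NP-hard & Theorem~\ref{thm:main}\\
fixed $q\ge2$ & $a_j=1$ & NP-hard & Corollary~\ref{cor:q}\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Notation}

\begin{tabular}{|l|l|}
\hline
$n$ & number of items in the PARTITION instance\\
$e_i$ & size of item $i$\\
$A$ & half of the total size of the items\\
$P_k$ & total processing time of the $k$ shortest jobs\\
$S_{[k]}$, $C_{[k]}$ & start and completion time of the $k$th job of a schedule\\
\hline
\end{tabular}

\section{Previous work}\label{sec:prev}

\citet{Kis15} showed that the problem with two supplies is NP-hard when the requirements may differ from job to job. \citet{BKO24} proved strong NP-hardness for unit requirements. The number of supplies in their reduction grows with the instance, so their result does not cover $q=2$.

The only earlier proof that we know for $a_j=1$ and $q=2$ is that of \citet{GK20}. It starts from EQUAL-CARDINALITY-PARTITION with $n$ items of size at most $2^{n^2}$. Besides one job per item, it creates $200^{n^2}$ short jobs and $200^{n^2}$ long ones. The short jobs make it expensive to run past $u_2$, and the long jobs make it expensive to stand idle. The proof then distinguishes three cases, according to the kinds of jobs started before $u_2$, and estimates the cost of the job groups in each case. The same paper gives a pseudo-polynomial algorithm and a fully polynomial time approximation scheme (FPTAS) for equal requirements and constant $q$ under the ordinary encoding.

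The shape of our instance is borrowed from other scheduling problems. Choosing one number from each of $n$ consecutive pairs is the EVEN-ODD PARTITION problem of \citet{GTW88}, and storing an item as the difference within a pair is the standard way to reduce PARTITION to it. \citet{LL92} used EVEN-ODD PARTITION to shorten the hardness proof for total completion time with a maintenance period. The closest argument that we know is that of \citet[Theorem~1]{BDM21}, for a problem with a rented resource. They also split pairs of jobs between two blocks and put the longest job last. They first fix the positions of two special jobs by means of large processing times, and then compare positional weights. Finally, inequality~(\ref{eq:pair}) below is a form of the classical bound showing that the shortest processing time rule is optimal on two identical machines \citep{CMM67}.

Our contribution is to adapt this pattern to the two-supply problem in such a way that nothing has to be proved beforehand about optimal schedules. In particular, the proof needs no exchange argument, no case analysis, and no estimate showing that one term outweighs the others.

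\section{Problem $1|nr=1,a_j=1,q=2|\sum C_j$ is NP-hard}\label{sec:proof}

We start with an observation that does not involve the resource.

\begin{lemma}\label{lem:bound}
Every schedule of $2n+1$ jobs satisfies
\begin{align}
C_{[i]}+C_{[n+i]}&\ge S_{[n+1]}+P_{2i},\qquad i=1,\ldots,n,\label{eq:pair}\\
C_{[2n+1]}&\ge P_{2n+1}.\label{eq:last}
\end{align}
\end{lemma}

\begin{proof}
The intervals $[0,C_{[i]})$ and $[S_{[n+1]},C_{[n+i]})$ are disjoint and contain $i$ jobs each, so their total length is at least $P_{2i}$. This is (\ref{eq:pair}). The interval $[0,C_{[2n+1]})$ contains all the jobs, which gives (\ref{eq:last}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In PARTITION we are given positive integers $e_1,\ldots,e_n$ with an even sum $2A$, and we ask whether $\sum_{i\in H}e_i=A$ for some $H\subseteq\{1,\ldots,n\}$. This problem is NP-hard \citep{Karp72}.

For $i=1,\ldots,n$, create a \emph{pair} of jobs with processing times
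\[
2Ai\qquad\text{and}\qquad 2Ai+e_i,
\]
and add one unpaired job with processing time $2A(n+1)$. As $e_i\le 2A$, the jobs have been listed in non-decreasing order of length. Hence the first $i$ pairs have total length $P_{2i}$. Every job requires one unit of the resource. Supply $n$ units at time $0$, and $n+1$ units at time
\[
u_2:=A+\sum_{i=1}^n 2Ai .
\]
A schedule is then feasible if and only if $S_{[n+1]}\ge u_2$. We ask whether some feasible schedule has value at most
\[
V:=\sum_{i=1}^n\,(u_2+P_{2i})+P_{2n+1}.
\]
The list of the $2n+1$ jobs, the supplies and $V$ can be written down in polynomial time.

Suppose that $\sum_{i\in H}e_i=A$. Put the jobs of pair $i$ in positions $i$ and $n+i$, with the longer one in position $i$ exactly when $i\in H$. Put the unpaired job last, and process the jobs from time $0$ without idle time, as in Figure~\ref{fig:yes}. Then
\[
S_{[n+1]}=\sum_{i=1}^n 2Ai+\sum_{i\in H}e_i=u_2,
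\]
so the schedule is feasible. Positions $1,\ldots,i$ and $n+1,\ldots,n+i$ hold the first $i$ pairs, so $C_{[i]}+C_{[n+i]}=u_2+P_{2i}$. Since also $C_{[2n+1]}=P_{2n+1}$, the value of the schedule is $V$.

Conversely, take a feasible schedule of value at most $V$. Adding the $n+1$ inequalities of Lemma~\ref{lem:bound}, we get
\[
V\;\ge\;\sum_j C_j\;\ge\;V+n\,(S_{[n+1]}-u_2)\;\ge\;V .
\]
Therefore $S_{[n+1]}=u_2$, and (\ref{eq:last}) is an equality, which means that there is no idle time. So the first $n$ jobs have total length exactly $u_2$. Let $H$ be the set of those $i$ for which the longer job of pair $i$ is among them. Reducing their total length modulo $2A$ gives
\[
\sum_{i\in H}e_i\equiv u_2\equiv A \pmod{2A}.
\]
The sum on the left lies between $0$ and $2A$, so it equals $A$.

This proves NP-hardness under the ordinary encoding. For the high-multiplicity encoding, let each job form a class of its own.
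\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.105cm,y=1cm,font=\small]
\foreach \xa/\xb/\len in {0/7/7,7/21/14,57/78/21}{
  \draw[fill=gray!25] (\xa,0) rectangle (\xb,0.6);
  \path (\xa,0.3) -- (\xb,0.3) node[midway]{$\len$};}
\foreach \xa/\xb/\len in {21/39/18,39/45/6,45/57/12,78/102/24}{
  \draw (\xa,0) rectangle (\xb,0.6);
  \path (\xa,0.3) -- (\xb,0.3) node[midway]{$\len$};}
\draw[-latex] (0,0) -- (107,0) node[above]{$t$};
\draw (0,0) -- (0,-0.2) node[below]{$0$};
\draw[thick] (39,0.8) -- (39,-0.2) node[below]{$u_2=39$};
\end{tikzpicture}
\caption{The schedule for $(e_1,e_2,e_3)=(1,2,3)$ and $H=\{1,2\}$, of value $V=349$. Jobs are labelled by their lengths, and the longer job of each pair is shaded.}\label{fig:yes}
\end{figure}

\begin{proof}[Proof of Corollary~\ref{cor:q}]
Let $q\ge3$. We may assume that $n\ge q$, since smaller PARTITION instances can be solved by enumeration. In the instance above, replace the second supply by one unit at each of the times $u_2,u_2+1,\ldots,u_2+q-3$, and $n-q+3$ units at time $u_2+q-2$. There are now $q$ supplies. Delaying the resource creates no new feasible schedule, so a feasible schedule of value at most $V$ still yields a partition. The schedule built from a partition stays feasible: for $k=1,\ldots,n+1$, its job in position $n+k$ starts no earlier than $u_2+k-1$, and by then at least $n+k$ units have arrived.
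\end{proof}

\section{Conclusion}

Minimizing the total completion time with unit requirements is NP-hard for every fixed number $q\ge2$ of supplies, and the high-multiplicity encoding is not needed for this. Together with the pseudo-polynomial algorithm and the FPTAS of \citet{GK20}, this settles the complexity of the problem for each such $q$ under the ordinary encoding: unless $\mathrm{P}=\mathrm{NP}$, it is neither solvable in polynomial time nor strongly NP-hard. Our reduction, like theirs, uses a growing number of distinct processing times, so it says nothing about high-multiplicity inputs with a fixed number of job classes.

\end{document}
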